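# Bounded Regret: The Area Under the Learning Curve in Pool Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganti and Gray (2013) treat hypotheses as the arms of a bandit, and compare active learners by the area under their learning curves. Measured against the best hypothesis, this area is the regret of their bandit. We determine its minimax order for every class of VC dimension $d\ge2$. Without noise, the area under the entire infinite curve is $\Theta(d)$, although the best guarantees for individual budgets need not be summable. Under Massart noise with margin $\gamma$, the total excess area is $\Theta(d/\gamma)$. For arbitrary labels with best-in-class error at most $\beta$, the excess area after $T\ge d$ queries is $\Theta(d+\beta\sqrt{dT})$, and the learner needs neither $\beta$ nor $T$. The bounds contain no logarithms, and do not depend on the pool size or on a disagreement coefficient.

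## 1 Introduction

In binary classification there is a distribution $P$ on $\mathcal X\times\{-1,+1\}$ with marginal $\mu$, and a hypothesis class $\mathcal H$. A classifier $f$ has risk $R(f)=P(f(x)\ne y)$, and the goal is to approach $R^*=\inf_{h\in\mathcal H}R(h)$. A passive learner receives the labels of random points. In pool based active learning (AL), the learner sees the unlabeled data and chooses which labels to request from an oracle.

Ganti and Gray (2013) designed their algorithm LCB-AL through an analogy with the multi-armed bandit (MAB) problem, in which each round "pulls" a hypothesis and queries one label. In their experiments they also report the error rate summed over all queries, which is the area under the learning curve. These two parts of their paper fit together. If $f_t$ is the classifier held in round $t$, then the area in excess of $R^*$,

$$\mathrm{Reg}_T\stackrel{\rm def}{=}\sum_{t=1}^T\big(R(f_t)-R^*\big),$$

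is the regret of the bandit. *How small can this area be made?*

Label complexity bounds suggest that it must diverge. Even without noise, and even for intervals on the line, the best worst-case error of an active learner with budget $t$ is $\Omega(1/t)$ (Hanneke and Yang, 2015). For a fixed distribution one can achieve $o(1/t)$, but no particular faster rate holds in general (Balcan et al., 2010; Hanneke et al., 2024), and an $o(1/t)$ sequence need not be summable.

**Contributions.** We show that the noiseless area is at most $140d$ in expectation, for every class of VC dimension $d$, every marginal and every target. We then determine the effect of noise. Table 1 lists the results.

| Labels | Minimax $\mathbb E\,\mathrm{Reg}_T$ | Range of the lower bound |
|---|---|---|
| Noiseless | $\Theta(d)$ | $T\ge d$ |
| Massart margin $\gamma$ | $\Theta(d/\gamma)$ | $T\ge d/\gamma^2$ |
| Arbitrary, $R^*\le\beta\le1/2$ | $\Theta(d+\beta\sqrt{dT})$ | $T\ge d\ge2$ |

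Table 1: Excess area under the learning curve. The upper bounds hold for all $T$ simultaneously.

The last row also implies that $O(d(R^*)^2/\epsilon^2+d/\epsilon)$ labels suffice for expected excess risk $\epsilon$, with no logarithm in either term.

Section 2 sets up the problem and explains the ideas. Section 3 proves the upper bounds, section 4 discusses related work, and section 5 proves lower bounds for active and passive learners.

## 2 Towards a regret theory for Active Learning

The learner knows $\mu$. In round $t$ it announces a classifier $f_t$, not necessarily in $\mathcal H$, and then makes at most one query. A query at $x$ returns an independent draw from $P_{Y|X=x}$. Every round is charged, including those that skip or repeat a query. Our learners only query points drawn from distributions with a density relative to $\mu$.

A finite pool with fixed labels is the special case in which $\mu$ is uniform on the pool and labels are deterministic. Section 3.5 treats an i.i.d. pool from an unknown marginal.

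### 2.1 Why should the area be finite?

Suppose exactly one of $n$ pool points is positive. Finding it may take $n$ queries, but meanwhile the error is only $1/n$, so the area is at most 1. This instance is hard only for budgets comparable to $n$. The question is whether one instance can be hard at many scales of the budget.

We rule this out by arranging the pool into levels $j=0,1,\ldots$, which change as labels arrive. Level $j$ has mass at most $4^{-j}$, and its classifier needs only $O(d(j+1))$ corrections in its lifetime. Since the level is small, we can oversample it by a factor of about $2^j$. Each correction then accounts for area about $2^{-j}$, and $\sum_j2^{-j}d(j+1)=O(d)$.

### 2.2 Presence of label noise

Under Massart noise we test a suspected error before correcting it. For arbitrary labels, the levels still give a classifier whose risk is $O(R^*)$ once $t\ge d/R^*$. We then find a part of the pool with mass $O(R^*)$, outside which no hypothesis improves much on this classifier, and run empirical risk minimization on that part.

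The part is found by exponential weights on a cover of $\mathcal H$. At the critical budgets, the logarithm of the size of this cover has order $d\log(1/R^*)$. A suitable query distribution permits a learning rate of order $\log(1/R^*)$, and the two logarithms cancel.

## 3 Potentials and Regret Bounds

Throughout, $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. We take it to be countable to avoid questions of measurability. The letter $C$ denotes an absolute constant that may change between occurrences. An $\epsilon$-cover is a set $F\subseteq\mathcal H$ such that each $h\in\mathcal H$ has $\mu(h\ne h')\le\epsilon$ for some $h'\in F$. We need four standard facts.

**Theorem 1.**

(a) *[Sauer, 1972] On $N\ge d$ points, $\mathcal H$ realizes at most $(eN/d)^d$ sign patterns.*

(b) *[Haussler et al., 1994] A set $V\subseteq\{\pm1\}^N$ of VC dimension at most $d$ spans at most $d|V|$ edges of the cube.*

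(c) *[Haussler, 1995] For $0<\epsilon\le1$ there is an $\epsilon$-cover of size at most $e(d+1)(2e/\epsilon)^d$.*

(d) *[See Boucheron et al., 2005] An empirical risk minimizer over $\mathcal H$ on $n$ i.i.d. examples has expected excess risk at most $C\sqrt{d/n}$.*

### 3.1 Constructing the levels

Each level $j\ge0$ keeps its own weights $w:\mathcal H\to(0,1]$, initially all 1. For a tuple of points $S$ and a sign pattern $\sigma$, let $w_S(\sigma)=\sup\{w(h):h|_S=\sigma\}$, with $\sup\emptyset=0$. With $N=9d\,4^j$ and $S\sim\mu^N$, define

$$\Psi(w)=\mathbb E_S\sum_\sigma w_S(\sigma),\qquad \Gamma(w,x)=\mathbb E_S\sum_\sigma\min_{y=\pm1}w_{(S,x)}(\sigma,y).$$

Let $w^{x,y}$ be obtained from $w$ by halving the weight of each $h$ with $h(x)\ne y$.

The level *abstains* at $x$ if $\Gamma(w,x)>\Psi(w)/2$. Otherwise it predicts the label $y$ maximizing $\Psi(w^{x,y})$, with ties going to $+1$. A *correction*, made at a point $x$ where the level predicts, replaces $w$ by $w^{x,y}$, where $y$ is the opposite of the prediction.

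**Lemma 1.** *In every state, level $j$ abstains on a set of mass at most $4^{-j-1}$. If it receives $M$ corrections, and some $h\in\mathcal H$ disagrees with $L$ of them, then*

$$M\le6L+d(24+11j).$$

*Proof.* Fix a tuple $S'$ of $N+1$ points. Apply theorem 1(b) to $\{\tau:w_{S'}(\tau)>u\}$ and integrate over $u>0$. This gives

$$\sum_{\text{edges }\{\tau,\tau'\}}\min\{w_{S'}(\tau),w_{S'}(\tau')\}\le d\sum_\tau w_{S'}(\tau).$$

Now let $S'\sim\mu^{N+1}$, and put $\bar\Gamma=\int\Gamma(w,x)\,d\mu(x)$. By symmetry, each of the $N+1$ edge directions contributes $\bar\Gamma$ to the expectation of the left side. The right side has expectation $d(\Psi+\bar\Gamma)$, because the sum of two numbers is their maximum plus their minimum. Hence

$$\bar\Gamma\le\frac{d\,\Psi}{N+1-d}\le\frac{\Psi}{8\cdot4^j},$$

and Markov's inequality proves the first claim.

For the second, fix $S,\sigma,x$, and let $a\ge b$ be the two values $w_{(S,x)}(\sigma,\pm1)$. Then $w_S(\sigma)=a$ and

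$$w_S^{x,+1}(\sigma)+w_S^{x,-1}(\sigma)=a+\max\{b,a/2\}\le\tfrac32a+\tfrac12b.$$

Wherever the level predicts, it follows that

$$\Psi(w^{x,+1})+\Psi(w^{x,-1})\le\tfrac32\Psi(w)+\tfrac12\Gamma(w,x)\le\tfrac74\Psi(w).$$

A correction selects the smaller term, so it multiplies $\Psi$ by at most $7/8$. Initially $\Psi\le(9e4^j)^d$ by theorem 1(a), and finally $\Psi\ge w(h)=2^{-L}$. Thus $M\ln(8/7)\le L\ln2+d\ln(9e4^j)$, which gives the claim. □

Let $\ell(x)$ be the first level that does not abstain at $x$, and let $g(x)$ be its prediction. By lemma 1,

$$\mu(\ell\ge j)\le4^{-j}.\tag{1}$$

On the null set where all levels abstain, put $g=+1$.

### 3.2 Query distribution and the noiseless area

By equation 1, the measure $2^{\ell(x)-1}\mu(dx)$ has mass at most $\sum_j2^{j-1}4^{-j}=1$. We use it as the query distribution.

---

**Algorithm 1.** For $t=1,2,\ldots$:

1. Announce the current classifier $g_t=g$.
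2. Draw $x_t$ from $2^{\ell(x)-1}\mu(dx)$. With the remaining probability, skip this round.
3. Query $y_t$. If $y_t\ne g_t(x_t)$, correct level $\ell(x_t)$ at $x_t$.

---

**Theorem 2.** *For every $P$ and $T$, algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^TR(g_t)\le140d+6R^*T.$$

*If $R^*=0$, then also, with probability at least $1-\delta$,*

$$\sum_{t=1}^\infty R(g_t)\le240d+4\ln(1/\delta).$$

*Proof.* Fix $h\in\mathcal H$. With $\ell$ evaluated before the update, define

$$X_t=2^{1-\ell(x_t)}\mathbf 1[g_t(x_t)\ne y_t],\qquad X'_t=2^{1-\ell(x_t)}\mathbf 1[h(x_t)\ne y_t],$$

both being zero in skipped rounds. Given the past, these importance weighted losses have means $R(g_t)$ and $R(h)$. Multiply the inequality of lemma 1 by $2^{1-j}$ and sum over the levels. Since $\sum_j2^{1-j}(24+11j)=140$,

$$\sum_{t\le T}X_t\le140d+6\sum_{t\le T}X'_t.\tag{2}$$

Taking expectations and the infimum over $h$ proves the first claim.

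If $R^*=0$, the last sum in equation 2 can have arbitrarily small mean, so $\sum_tX_t\le140d$ almost surely. On $[0,2]$ we have $e^{-x/2}\le1-0.3x$. Therefore $\exp\sum_{t\le T}\big(0.3R(g_t)-X_t/2\big)$ is a nonnegative supermartingale starting at 1. With probability at least $1-\delta$ it never exceeds $1/\delta$, which proves the second claim. □

When $R^*=0$, the learner can also pull actual arms of $\mathcal H$. A hypothesis $h_t$ that minimizes $\mu(h_t\ne g_t)$ to within $2^{-t}$ has $R(h_t)\le2R(g_t)+2^{-t}$.

### 3.3 Massart noise

In this subsection only, we make the following assumption.

**Assumption 1.** *There are $h^*\in\mathcal H$ and a known $\gamma\in(0,1]$ such that $\gamma(x)\stackrel{\rm def}{=}h^*(x)\,\mathbb E[y\mid x]\ge\gamma$ for $\mu$-almost every $x$.*

Then $R(f)-R^*=\int_{f\ne h^*}\gamma(x)\,d\mu$ for every $f$.

A *search* for an error of $g$ under a distribution $\nu$ consists of trials $i=1,2,\ldots$. Trial $i$ draws $x\sim\nu$ and queries it repeatedly. A walk $W$, started at 0, moves up by one when the label differs from $g(x)$, and down by one otherwise. If it reaches $-1$, the next trial begins. If it reaches

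$$K_i=\big\lceil\gamma^{-1}\ln\big(19(1+\gamma i)^2\big)\big\rceil,$$

the search stops and reports $x$. The report is *false* if $g(x)=h^*(x)$.

**Lemma 2.** *A search makes a false report with probability at most $1/18$. If $\mathcal E=\int_{g\ne h^*}\gamma(x)\,d\nu$ is positive, its expected number of queries is at most $19/(\gamma\mathcal E)$.*

*Proof.* Suppose $g(x)=h^*(x)$. The walk has drift $-\gamma(x)$, so by Wald's identity the trial has expected length at most $1/\gamma$. Also $e^{\gamma W}$ is a supermartingale, since $\cosh\gamma-\gamma\sinh\gamma\le1$. By optional stopping, the trial reports with probability at most

$$\frac{1-e^{-\gamma}}{e^{\gamma K_i}-e^{-\gamma}}\le\frac{\gamma}{18(1+\gamma i)^2}.$$

These bounds sum to at most $1/18$.

Suppose instead that $g(x)\ne h^*(x)$, and put $\lambda=\frac{1-\gamma(x)}{1+\gamma(x)}\le e^{-2\gamma}$. By the gambler's ruin formula, the trial reports with probability

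$$\frac{1-\lambda}{1-\lambda^{K_i+1}}\in[\gamma(x),3\gamma(x)].$$

Wald's identity now bounds its expected length by $3K_i$.

Thus trial $i$ is reached with probability at most $(1-\mathcal E)^{i-1}$. Let $\alpha=\nu(g\ne h^*)$, and let $I$ be geometric on $\{1,2,\ldots\}$ with mean $1/\mathcal E$. The expected number of queries is at most

$$\sum_{i\ge1}(1-\mathcal E)^{i-1}\Big(\frac1\gamma+3\alpha K_i\Big)=\frac1{\mathcal E}\Big(\frac1\gamma+3\alpha\,\mathbb EK_I\Big).$$

Since $\mathcal E\ge\gamma\alpha$, Jensen's inequality gives

$$\mathbb EK_I\le1+\frac{\ln19+2\ln(1+1/\alpha)}{\gamma}\le\frac{4+2/\alpha}{\gamma}.$$

Substituting this and using $\alpha\le1$ completes the proof. □

---

**Algorithm 2.** For each level $j$, maintain a search for an error of $g$ under $\mu(\cdot\mid\ell=j)$. The search is idle if $\mu(\ell=j)=0$. For $t=1,2,\ldots$:

1. Announce $g_t=g$.
2. Draw $J_t$ with $\Pr(J_t=j)=2^{-j-1}$, and advance search $J_t$ by one query.
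3. If it reports $x$, correct level $J_t$ at $x$ and restart all searches $j\ge J_t$.

---

The set $\{\ell=j\}$, and the values of $g$ on it, depend only on levels $0,\ldots,j$. The inputs of a search therefore stay fixed until it is restarted.

**Theorem 3.** *Under assumption 1, algorithm 2 satisfies $\mathbb E\sum_{t=1}^\infty(R(g_t)-R^*)\le Cd/\gamma$.*

*Proof.* Fix $T$. Let $M_j$ count the corrections of level $j$ up to time $T$, and put $q_j=1+\sum_{i\le j}\mathbb EM_i\le T+1$, with $q_{-1}=1$. The expected number of searches started at level $j$ is $q_j$.

Conditionally on the past at its start, each search is an initial segment of a complete run as in lemma 2. Interruption can only shorten the run or suppress its report. Hence level $j$ makes at most $q_j/18$ false reports in expectation. Lemma 1 with $h=h^*$ gives

$$q_j-q_{j-1}\le q_j/3+d(24+11j),$$

and solving this recursion yields $q_j\le Cd(3/2)^j$.

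Let $\mathcal E_{j,t}$ be the value of $\mathcal E$ for search $j$ in round $t$, or zero if it is idle. By lemma 2, each search contributes at most $19/\gamma$ in expectation to $\sum_t\mathcal E_{j,t}\mathbf 1[J_t=j]$. As $J_t$ is independent of the past,

$$\mathbb E\sum_{t\le T}\mathcal E_{j,t}\le2^{j+1}\cdot19q_j/\gamma.$$

Equation 1 gives $R(g_t)-R^*\le\sum_j4^{-j}\mathcal E_{j,t}$. Thus $\mathbb E\,\mathrm{Reg}_T\le(Cd/\gamma)\sum_j(3/4)^j$, and we let $T\to\infty$. □

### 3.4 Arbitrary labels

Write $\mathrm{er}_f(x)=P(y\ne f(x)\mid x)$. We first describe a single round, called a *rank step*. Its inputs are a classifier $g$, a number $m\in(0,1]$, and a distribution $\pi$ on a finite set $F\subseteq\mathcal H$.

Let $p(x)=\pi\{h:h(x)\ne g(x)\}$. For $x\sim\mu$ and an independent uniform $\xi\in(0,1)$, define the rank

$$r=\mu(p>p(x))+\xi\,\mu(p=p(x)).$$

Then $r$ is uniform on $(0,1)$, and $p(x)=\bar p(r)$ almost surely, where $\bar p(r)=\min\{v\ge0:\mu(p>v)\le r\}$ is nonincreasing.

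If $m=1$, put $\kappa\equiv0$. Otherwise let $\theta=\bar p(m)$ and put

$$\kappa(x)=\begin{cases}1&\text{if }p(x)\le\theta,\\ \theta/p(x)&\text{otherwise.}\end{cases}$$

We think of $\kappa(x)$ as the probability of trusting $g$ at $x$. In both cases $\int(1-\kappa)\,d\mu\le m$.

The step draws $(x,r)$ from the joint law above, reweighted by the density $1/(2\sqrt r)$. It queries $y$ and returns, for each $h\in F$,

$$Z(h)=2\sqrt r\,\kappa(x)\big(\mathbf 1[g(x)\ne y]-\mathbf 1[h(x)\ne y]\big).$$

This is an importance weighted estimator, with

$$|Z(h)|\le2,\qquad\mathbb EZ(h)=\int\kappa\,(\mathrm{er}_g-\mathrm{er}_h)\,d\mu.\tag{3}$$

The next lemma shows that the admissible learning rate grows as $g$ improves.

**Lemma 3.** *If $R(g)\le m/16$ and $0<\Lambda\le\frac12\ln(e/m)$, then $\mathbb E\sum_h\pi(h)e^{\Lambda Z(h)}\le1$.*

*Proof.* We may assume $m<1$. Let $a(r)=2\Lambda\sqrt r$ and $\eta(r)=\Pr(y\ne g(x)\mid r)$, so that $\int_0^1\eta=R(g)$.

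The quantity $\sum_h\pi(h)e^{\Lambda Z(h)}-1$ equals $p(x)(e^{\pm a\kappa(x)}-1)$, with the plus sign when $g$ errs. By convexity, $e^{\pm a\kappa}-1\le\kappa(e^{\pm a}-1)$. Moreover $\kappa p=\min\{p,\theta\}$. Its expectation is therefore at most

$$\int_0^1\frac{\min\{\bar p,\theta\}}{2\sqrt r}\Big[\eta(e^a-1)-(1-\eta)(1-e^{-a})\Big]dr=\Lambda\int_0^1\chi\,\big[\eta(1+e^a)-1\big]dr,\tag{4}$$

where $\chi=\min\{\bar p,\theta\}\,(1-e^{-a})/a$ is nonnegative and nonincreasing in $r$.

We have $a(m)\le\sqrt m\ln(e/m)\le2/\sqrt e<\ln4$, which implies $\chi(m)\ge\theta/2$. Also $\chi\le\theta$. Hence $\tilde\chi(r)=\chi(\max\{r,m\})$ satisfies $\tilde\chi\le\chi\le2\tilde\chi$, and the last integral in equation 4 is at most

$$\int_0^1\tilde\chi\,(4\eta e^a-1)\,dr.$$

Each nonempty superlevel set of $\tilde\chi$ is an interval with endpoints $0$ and some $s\in[m,1]$. For such an interval,

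$$\int_0^s(4\eta e^a-1)\,dr\le\frac m4e^{a(s)}-s.$$

It therefore suffices to show that $\ln(m/4)+a(s)-\ln s\le0$ on $[m,1]$. This function is convex in $\sqrt s$. It is negative at $s=m$, because $a(m)<\ln4$. At $s=1$ it is at most $\ln(e/4)<0$. □

---

**Algorithm 3.** Set $\hat f_0\equiv+1$ and $n_k=d2^k$. Epoch $k=1,2,\ldots$ lasts $4n_k$ rounds, throughout which $\hat f_{k-1}$ is announced.

1. Continue a private copy of algorithm 1 for $n_k$ rounds. Choose $\hat g_k$ uniformly from its classifiers in these rounds.
2. Query $n_k$ points drawn from $\mu$, and let $\hat\rho_k$ be the empirical error of $\hat g_k$. Set $m_k=\min\{1,\,32\hat\rho_k+192k2^{-k}\}$.
3. Let $b$ be the largest power of two with $b\le k$. If $k=b$, take a fixed $4^{-b}$-cover $F_b$ from theorem 1(c), and initialize scores $G\equiv0$ on it. Set $\Lambda_k=\min_{b\le i\le k}\frac12\ln(e/m_i)$.
4. Repeat $n_k$ times: perform a rank step with $\hat g_k$, $m_k$ and $\pi\propto e^{\Lambda_kG}$ on $F_b$, then set $G\leftarrow G+Z$. Let $\bar\kappa_k$ be the average of the $n_k$ functions $\kappa$.
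5. Query $n_k$ points drawn from the normalization of $(1-\bar\kappa_k)\mu$, and let $\hat h_k$ be an empirical risk minimizer over $\mathcal H$. If this measure is zero, skip these rounds and take any $\hat h_k$.
6. Draw $U$ uniformly from $(0,1)$. Let $\hat f_k$ equal $\hat g_k$ on $\{\bar\kappa_k\ge U\}$, and $\hat h_k$ elsewhere.

---

Fix $h\in\mathcal H$, and write $\beta=R(h)$ for the rest of this subsection. Theorem 2 implies

$$\sum_{k\le K}n_k\,\mathbb ER(\hat g_k)\le140d+12\beta n_K,\qquad\text{and hence}\qquad\mathbb Em_k\le C(k2^{-k}+\beta).\tag{5}$$

The advantage of $h$ on the trusted part of the pool is

$$A_k(h)=\int\bar\kappa_k\,(\mathrm{er}_{\hat g_k}-\mathrm{er}_h)\,d\mu.$$

For a power of two $b$, we call epochs $b,\ldots,2b-1$ *block $b$*.

**Lemma 4.** *For every epoch $K$ in block $b$, we have $\sum_{k=b}^Kn_k\,\mathbb EA_k(h)\le Cdb$. If $\beta\le2^{-b/4}$, the bound improves to $Cd$.*

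*Proof.* Call epoch $k$ *bad* if $m_k<1$ and $R(\hat g_k)>m_k/16$. This is determined before step 4. It requires both $R(\hat g_k)>12k2^{-k}$ and $\hat\rho_k<R(\hat g_k)/2$. By the multiplicative Chernoff bound, its probability is at most $e^{-3dk/2}\le4^{-k}$.

Within the block, with $\Lambda$ the current learning rate, consider

$$\Phi=\frac1\Lambda\ln\Big(\frac1{|F_b|}\sum_{h'\in F_b}e^{\Lambda G(h')}\Big).$$

It starts at zero. Lowering $\Lambda$ cannot increase it, by the power mean inequality. A rank step changes it by $\Lambda^{-1}\ln\sum_{h'}\pi(h')e^{\Lambda Z(h')}\le2$. In an epoch that is not bad, this change has nonpositive conditional mean: either $m_k=1$ and $Z=0$, or lemma 3 and Jensen's inequality apply. At the end of epoch $K$ we therefore have $\mathbb E\Phi\le\sum_k2n_k4^{-k}\le2d$.

Take $h'\in F_b$ with $\mu(h\ne h')\le4^{-b}$. Then $G(h')\le\Phi+\ln|F_b|/\Lambda_K$, and equation 3 gives $\mathbb EG(h')=\sum_{k=b}^Kn_k\,\mathbb EA_k(h')$. Replacing $h'$ by $h$ costs at most $4^{-b}\sum_{k<2b}n_k\le d$. Since $\ln|F_b|\le Cdb$,

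$$\sum_{k=b}^Kn_k\,\mathbb EA_k(h)\le3d+Cdb\,\mathbb E[1/\Lambda_K].$$

The first claim follows from $\Lambda_K\ge1/2$.

If $\beta\le2^{-b/4}$, then equation 5, Markov's inequality and a union bound give

$$\Pr\Big(\max_{b\le k\le K}m_k>2^{-b/8}\Big)\le Cb\,2^{-b/8}.$$

Outside this event, $\Lambda_K\ge(b\ln2)/16$. Hence $b\,\mathbb E[1/\Lambda_K]\le16/\ln2+Cb^22^{-b/8}$, which is bounded by an absolute constant. □

We can now prove the regret bound for arbitrary labels.

**Theorem 4.** *For every $P$ and every $T$, algorithm 3 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le C\big(d+R^*\sqrt{dT}\big).$$

*Proof.* Averaging over $U$,

$$\mathbb E_UR(\hat f_k)-\beta=A_k(h)+\int(1-\bar\kappa_k)(\mathrm{er}_{\hat h_k}-\mathrm{er}_h)\,d\mu.$$

The measure $(1-\bar\kappa_k)\mu$ has mass at most $m_k$. By theorem 1(d), the integral has expectation at most $C2^{-k/2}\,\mathbb Em_k$. Equation 5 then gives

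$$D_K\stackrel{\rm def}{=}\sum_{k=1}^Kn_k\big(\mathbb ER(\hat f_k)-\beta\big)\le\sum_{k=1}^Kn_k\,\mathbb EA_k(h)+Cd\big(1+\beta2^{K/2}\big).$$

We split the remaining sum into blocks, the last possibly incomplete. There are three kinds.

- *Blocks with $\beta\le4^{-b}$.* Their epochs form an initial segment, on which $\beta n_k\le d$. Since $A_k(h)\le R(\hat g_k)$, equation 5 bounds their total contribution by $152d$.
- *Blocks with $4^{-b}<\beta\le2^{-b/4}$.* Here $\frac12\log_2(1/\beta)<b\le4\log_2(1/\beta)$, so there are at most three. By lemma 4, each contributes at most $Cd$.
- *Blocks with $\beta>2^{-b/4}$.* If there are any, let $b^*\le K$ be the largest. By lemma 4 they contribute at most $Cdb^*$ in total, and $b^*\le C2^{b^*/4}\le C\beta2^{K/2}$.

It follows that $D_K\le C(d+\beta\sqrt{dn_K})$.

Epoch 1 costs at most $8d$, and each $\hat f_k$ with $k\ge1$ is announced for $8n_k$ rounds. If $T$ lies in epoch $K+1$ with $K\ge1$, then $\mathbb E\sum_{t\le T}(R(f_t)-\beta)$ is at most $8d$ plus eight times a convex combination of $D_{K-1}$ and $D_K$, where $D_0=0$. Since $n_K\le T$, this is at most $C(d+\beta\sqrt{dT})$. Finally, let $R(h)$ decrease to $R^*$. □

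Returning $f_t$ for a uniformly random $t\le T$ gives a guarantee for a fixed budget.

**Corollary 1.** *With $T$ queries one can achieve expected excess risk at most $C\big(d/T+R^*\sqrt{d/T}\big)$.*

### 3.5 Pools from an unknown marginal

**Corollary 2.** *For every $d$ and budget $B$ there is a pool size $n$ with the following property. A learner that sees only $n$ i.i.d. unlabeled points, and queries each at most once, can achieve the bound of theorem 4 for the population risk and all $T\le B$.*

*Proof.* Let $\epsilon=1/B$, and split the pool into parts of sizes $n',n'',n'''$. Form $F$ by choosing one hypothesis for each pattern on the first part. The sets $\{h\ne h'\}$ form a class of VC dimension $O(d)$. By uniform convergence for this class, $F$ is an $\epsilon$-cover with probability at least $1-\epsilon$ once $n'$ is large enough in terms of $d$ and $\epsilon$.

Partition $\mathcal X$ into cells according to the values of all members of $F$. There are at most $c=2^{2^{n'}}$ cells. Let $\hat\mu$ be the empirical distribution of the cells in the second part. Taking $n''\ge c/\epsilon^2$ makes its expected $\ell_1$ distance from the true cell distribution at most $\epsilon$.

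With probability at least $1-\epsilon$, every cell in the support of $\hat\mu$ has true mass at least $\epsilon/(cn'')$. For large enough $n'''$, with probability at least $1-\epsilon$, every cell of at least that mass contains $B$ points of the third part.

Condition on the first two parts, and on the cells of the points in the third. The labels in the third part are then independent, with laws $P(y\mid\text{cell})$. On the three events above, they simulate $B$ rounds of an oracle on the space of cells, using a new point for each query. Run algorithm 3 on this space with marginal $\hat\mu$ and class $F$.

For a classifier that is constant on cells, the simulated and true risks differ by at most the $\ell_1$ distance above. Including the failure events, the expected regret is at most $C(d+(R^*+2\epsilon)\sqrt{dT})+6\epsilon T$. Since $\epsilon T\le1$, the claim follows. □

## 4 Related Work

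The area under the learning curve is a common empirical criterion (Guyon et al., 2011; Ganti and Gray, 2013), but we know of no earlier minimax analysis of it for VC classes. The closest noiseless results are those of Balcan et al. (2010), Hanneke (2012) and Hanneke et al. (2024), which give error $o(1/t)$ for each fixed distribution and target. That convergence is not uniform. For a known marginal, theorem 2 gives a stronger statement that is uniform. Indeed, the majority vote of the $g_s$ with $t/2<s\le t$ has expected risk at most $\frac4t\sum_{s>t/2}\mathbb ER(g_s)=o(1/t)$.

For Massart noise, Hanneke and Yang (2015) give a label complexity of $d/(\gamma\epsilon)$ times logarithmic factors, with improvements for classes of finite star number. Summing the general bound over budgets gives a divergent series. Repeated querying goes back at least to Kääriäinen (2006), and our search resembles the coin search of Chandrasekaran and Karp (2014). Simulating repeated queries by cells, as in section 3.5, is an idea from Hanneke and Yang (2015).

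For arbitrary labels, Hanneke (2025) obtained the optimal leading term of order $d(R^*)^2/\epsilon^2$, with a lower order term that carries logarithmic factors. The idea of isolating a region of mass $O(R^*)$ and learning on it separately comes from that paper. Its bound holds with high probability and benefits from a finite star number. Corollary 1 does neither, but it has no logarithms. Even a logarithm-free bound at each budget would only give regret $O(d\log T+R^*\sqrt{dT})$, so theorem 4 is stronger than the sum of such bounds.

Abstaining according to shattering probabilities was developed by Goel et al. (2023), building on Hanneke (2012). For noiseless labels, Blanchard et al. (2026) obtain $O(d\log(1/\alpha))$ mistakes with abstention probability $\alpha$. Their learner could replace lemma 1 in the noiseless case, up to constants. Lemma 1 also tolerates wrong corrections, with no dependence on the horizon, by combining pattern counts with the updates of Littlestone and Warmuth (1994). Sampling by a power of the rank has been used as a heuristic by Kirsch et al. (2023).

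In the MAB literature, the separation between what is played and what is observed is studied by Avner et al. (2012) and Rouyer and Seldin (2020). The latter obtain bounded regret that depends on the gaps of finitely many arms. In theorems 2 and 3 there may be infinitely many arms with arbitrarily small gaps.

## 5 Comparison with Other Learners

### 5.1 Comparison with all active learners

The lower bounds use a standard construction (Kääriäinen, 2006; Beygelzimer et al., 2009).

**Theorem 5.** *Let $\mathcal H$ have VC dimension exactly $d$. In each case below there is a marginal such that, for every learner, some label distribution has the stated properties.*

(a) *If $T\ge d$: $R^*=0$ and $\mathbb E\,\mathrm{Reg}_T\ge d/4$.*

(b) *If $T\ge d/\gamma^2$: assumption 1 holds and $\mathbb E\,\mathrm{Reg}_T\ge d/(32\gamma)$.*

(c) *If $T\ge d\ge2$ and $0<\beta\le1/2$: $R^*\le\beta$ and $\mathbb E\,\mathrm{Reg}_T\ge\beta\sqrt{dT}/8$.*

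*Proof.* Let $x_1,\ldots,x_d$ be shattered, and let the oracle answer $+1$ at all other points.

For (a), give these points equal masses and independent uniform signs as fixed labels. In round $t\le d$, at least $d-t+1$ of them are unqueried. The expected area is therefore at least $\sum_{t\le d}(d-t+1)/(2d)\ge d/4$. This also proves (b) when $\gamma>1/2$.

Now let $\gamma\le1/2$. Give each of $x_1,\ldots,x_k$ mass $\alpha/k$, and let $\mathbb E[y\mid x_i]=\gamma\sigma_i$ for uniform $\sigma\in\{\pm1\}^k$. If $k<d$, put the remaining mass on $x_d$ with label $+1$. Some hypothesis is Bayes optimal, so no round has negative excess risk.

Flipping $\sigma_i$ changes the law of the history by a Kullback–Leibler divergence of at most $4\gamma^2$ times the expected number of queries at $x_i$. By Pinsker's inequality, the total variation distance before round $t$, averaged over $i$ and $\sigma$, is at most $\sqrt{2\gamma^2(t-1)/k}$. This is at most $1/2$ when $t-1\le k/(8\gamma^2)$. In each such round, $f_t(x_i)\ne\sigma_i$ with average probability at least $1/4$, so the expected excess risk is at least $\alpha\gamma/4$.

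For (b), take $k=d$ and $\alpha=1$. For (c), take $k=d-1$, $\alpha=2\beta$ and $\gamma=\sqrt{k/(8T)}$. □

Together with theorems 2, 3 and 4, this establishes table 1.

### 5.2 Comparison with passive learners

A finite area requires choosing the queries. Let $\mu$ be uniform on $d$ disjoint unit intervals, and let $\mathcal H$ consist of the classifiers with one rational threshold in each. Label the intervals by independent uniform thresholds, so that $R^*=0$.

After $n$ random labels in an interval, its threshold is uniform on a gap of mean length $2/(n+2)$. Every classifier errs on at least a quarter of this gap in expectation. By Jensen's inequality, every passive learner, even one that knows $\mu$, has

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t=1}^T\frac{d}{2(t-1+2d)}\ge\frac d2\ln\Big(1+\frac T{2d}\Big).$$

Algorithm 1 has expected area at most $140d$ on the same problem.

## 6 Discussion

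Reading the area under the learning curve as a regret gives a uniform guarantee that fixed budgets do not reveal. An active learner may be no better than a passive one at any prescribed budget. Yet without noise, or under Massart noise, its total excess error is bounded for every VC class.

The results are information theoretic. They concern new algorithms and the 0-1 loss, and give no guarantee for LCB-AL itself. We make no claim that the potential $\Psi$ can be computed efficiently, and the pool in corollary 2 is very large. Theorem 3 uses a known $\gamma$ and independent answers to repeated queries. It remains open whether these two requirements can be removed, and whether area $O(d)$ can be achieved efficiently with an empirical risk minimization oracle.
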